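# Solving k Minimum-Cost Flow Problems on a Dense Network Faster Than One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multicommodity flow algorithms are measured against the time needed to route $k$ commodities in isolation, and this time is taken to be $k$ times that of one flow computation. We show that on dense networks the benchmark itself can be beaten, exactly and in the presence of both costs and capacities.

Consider $k\le n$ minimum-cost flow problems on a common $n$-node directed network, with polynomially bounded integer data. Each problem has its own arbitrary demand vector and may also alter up to $n^{1.99}$ arcs. For any fixed $\gamma>0$, our randomized algorithm solves all of them, with high probability, in $O(n^{2+\gamma}k^{0.99825})$ time. For $k=n$ this is $O(n^{1.9983})$ per problem, less than the time to read a dense network. Each optimal flow is returned in a compact form that can be evaluated on any arc.

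The main step reduces one capacitated minimum-cost flow problem to a few counting queries and subquadratic additional work. The queries of different problems are answered together by the thin matrix product of Alman and Vassilevska Williams. Conversely, any polynomial saving for $k=n$ gives a truly subcubic algorithm for Exact Triangle.

## 1 Introduction

In a minimum-cost flow problem we are given a network with costs and capacities, and a demand at each node. We must meet the demands as cheaply as possible. Often the same network has to be solved many times, with a different demand vector each time.

Leighton, Makedon, Plotkin, Stein, Tardos and Tragoudas [11] showed that approximating a $k$-commodity flow takes about as long as computing $k$ single-commodity flows in isolation. Their algorithm meets exactly such batches. To search deterministically for a commodity to reroute, to test optimality, and to extract a dual solution, it solves $k$ minimum-cost flow problems that differ only in their demands. The same benchmark underlies recent multicommodity algorithms [4].

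In this paper we show that $k$ flows in isolation can cost polynomially less than $k$ times one flow. A flow can have $n^2$ nonzero entries, so it must be described compactly. To *solve* a problem is to report that it is infeasible, or to return the optimal cost and $O(n)$ numbers describing an optimal flow. From these numbers, the input, and one random table shared by all the problems, the flow on any arc can be found in $O(\log n)$ time.

**Theorem 1.1** *Let $G$ be a directed network on $n$ nodes, with at most one arc per ordered pair. Consider $k$ minimum-cost flow problems. Each has its own demand vector, and its network is obtained from $G$ by inserting, deleting or changing at most $n^{1.99}$ arcs. Suppose all data are integers of magnitude $n^{O(1)}$. For $k\le n$ and any fixed $\gamma>0$, a randomized algorithm solves all the problems exactly, with high probability, in $O(n^{2+\gamma}k^{0.99825})$ time. For $n\le k\le n^{O(1)}$ it takes $O(kn^{1.9983})$ time.*

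Solving the problems separately on $m$ arcs takes $\tilde O(k(m+n^{1.5}))$ time [2] or $km^{1+o(1)}$ time [5], and a recent preprint gives $\tilde O(km)$ [17]. All of these are at least $kn^2$ on dense networks. Our bound is an improvement only for such networks. Some restriction is necessary: under the Strong Exponential Time Hypothesis, $n^2$ maximum flows in a sparse network admit no polynomial saving [10]. We do not claim a faster algorithm for concurrent flow, where the commodities share capacity.

The closest earlier result is that of Alman and Vassilevska Williams [1], who gave truly subcubic algorithms for all-pairs shortest paths and Exact Triangle. Shortest paths correspond to flows with one source and no capacities. Cuturi [7] uses matrix products to process many transportation problems with a common cost matrix, but obtains approximations. Trabelsi [14] uses them to verify many cuts at once. We know of no earlier polynomial saving for batches of exact flows with general costs, capacities and demands.

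Theorem 1.1 follows from a statement about a single problem. A *scan*, defined in Section 2, sums over or lists the arcs that satisfy a constant number of inequalities such as "the reduced cost is negative."

**Theorem 1.2** *Let $\gamma>0$ be fixed and $1\le R\le n$. Given random access to the arcs and to random labels on them, one minimum-cost flow problem with polynomially bounded integer data can be solved, with high probability, using $O(n^\gamma R)$ scans and $O(n^{\gamma}(n^2/R+n^{15/8}))$ additional time.*

Batching makes a scan only slightly cheaper than $n^2$. It is therefore essential that $R$ can be an arbitrarily small power of $n$. We could not afford a scan in each of the $\sqrt n$ iterations of an interior-point method.

Our algorithm has three parts.

1. It maintains clusters of nodes whose prices move nearly together over all near-optimal dual solutions.
2. It improves the prices along a short path on which few arcs matter at any time. New relevant arcs are found by occasional scans, and in between by examining the few nodes that move quickly.
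3. It samples arcs of small capacity. A linear correction, which we call an anchor, makes the sample accurate for all near-optimal prices.

Several ingredients are borrowed. Expander decompositions and the stability of a solution path were used to avoid examining arcs by van den Brand et al. [2, 3]. Our passage from a sample of constraints to all of them follows Clarkson [6]. Our sampling combines cut sampling [9] with a control variate [8], and our random thresholds resemble the exponential shifts of [12].

We work on a RAM with $O(\log n)$-bit words. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. In Sections 3 and 4 we use exact real arithmetic, and Section 5.4 removes this assumption.

## 2 Preliminaries and Definitions

An arc $e=vw$ has cost $c_e$ and capacity $u_e\ge1$. The demand $d(v)$ is the required net inflow at $v$, and $\sum_v d(v)=0$. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. For prices $p\in\mathbf R^V$ let
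$$r_e(p)=c_e+p(v)-p(w),\qquad g(p)=\sum_e u_e\,r_e(p)^- -d\cdot p .$$
By linear programming duality the minimum cost is $-\min g$. We write $\mathrm{gap}(p)=g(p)-\min g$.

We make two standard changes to the network. First we add a root of demand zero, joined to every node in both directions. Root arcs have positive cost exceeding $n\max|c_e|$. Their capacity $u_0$ is at least the total capacity of the other arcs plus $2\sum_v|d(v)|$. The new problem is feasible, and an optimal flow avoids the root exactly when the old problem is feasible. From now on $n$ counts the root, and all price vectors vanish there.

Second, we replace $c_e$ by $n^7c_e$ plus a uniform random integer in $[1,n^5]$. A negative simple cycle stays negative, so flows optimal for the new costs are optimal for the old ones. Let $c_0$ bound the magnitude of the new costs. We use the same $u_0$ and $c_0$ for all $k$ problems.

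The *data* of an arc are its cost, its capacity and its random labels. A set of arcs is *simple* if membership of $e=vw$ is decided by a Boolean formula in $O(1)$ tests
$$\varphi(e)+\alpha(v)+\alpha'(w)>0 .$$
Here $\varphi$ is a function of the arc's data computable in polylogarithmic time, and all numbers have $O(\log n)$ bits. The formula and the functions $\varphi$ form the *template*. The vectors $\alpha,\alpha'$ are the *arguments*. For example, two tests decide whether $v$ and $w$ lie in the same part of a given partition.

A *scan* of a simple set returns, for each node, the total weight of the arcs of the set that leave it and of those that enter it. The weight is an $O(\log n)$-bit function of the arc's data, and is part of the template. The scan also lists the set if it has at most $n^{3/2}$ arcs.

We use two known results.

**Theorem 2.1** [5] *For a network with $m$ arcs and polynomially bounded integer data, a minimum-cost flow and optimal integer prices can be found in $m^{1+o(1)}$ time with high probability.*

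**Theorem 2.2** [13] *Given $\phi\in(0,1)$ and an undirected multigraph with $m$ edges, loops allowed, one can with high probability find in $\tilde O(m/\phi)$ time a partition with the following properties. It cuts $O(\phi m\log^3m)$ edges. For each part $X$ and $S\subset X$, at least $\phi\min(\mathrm{vol}\,S,\mathrm{vol}(X\setminus S))$ edges join $S$ to $X\setminus S$, where volume is total degree in the input graph.*

It is enough to find very good prices.

**Lemma 2.3** *Given $p$ with $\mathrm{gap}(p)\le n^{-c}$, the problem can be solved with failure probability $O(n^{-c})$, using $O(1)$ scans and $n^{1+o(1)}$ time.*

*Proof:* Let $\tilde p(v)=\lfloor p(v)+t\rfloor$, with $t$ uniform in $[0,1)$. Each $r_e(\tilde p)$ is the floor or ceiling of $r_e(p)$, and $\mathbf E\tilde p=p$. Hence $\mathbf E g(\tilde p)=g(p)$. Since $\mathrm{gap}(\tilde p)$ is a nonnegative integer, it is zero with probability at least $1-n^{-c}$.

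Any $2n$ arcs include $n$ arcs outside a spanning forest of them. If all $2n$ have reduced cost zero, the costs of these $n$ arcs are determined by the forest. This has probability at most $n^{-5n}$, and there are at most $n^{4n}$ sets to consider. So with probability $1-n^{-n}$, every price vector leaves fewer than $2n$ arcs of reduced cost zero.

We saturate the arcs with $r_e(\tilde p)<0$ and leave empty those with $r_e(\tilde p)>0$. Scans give the cost of the saturated arcs, the remaining demands, and the list of remaining arcs. By complementary slackness these demands can be met on the listed arcs, and any way of doing so is optimal. ∎

Let $\beta=\Theta(n^\gamma)$ be a power of two. We may assume that $\gamma$ is small. Constants may depend on $\gamma$ and on the exponent bounding the data, but the exponent in $\beta^{O(1)}$ is always absolute. We take $n$ large enough that $\beta$ exceeds every constant or polylogarithmic factor that arises. We set
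$$K=\beta^{17},\quad \Lambda=\beta^{19},\quad W=n^{1/8},\quad \epsilon=\frac1{\Lambda W},\quad Z=\beta\Lambda^2W,\quad D=2\Lambda\beta^3n .$$

## 3 Relaxed Centrality Conditions

A *scale* is a power of $\beta$ between $n^{-C}$ and $n^C$, for a sufficiently large constant $C$. There are $O(1)$ scales. Let $\mathcal C$ be a list of $O(1)$ pairs $(\Pi,s)$, where $\Pi$ is a partition of $V$ and $s$ is a scale. The parts of $\Pi$ are *clusters* of scale $s$. For a price change $\Delta$, let
$$\|\Delta\|_{\mathcal C}=\sum_{(\Pi,s)\in\mathcal C}\ \sum_{X\in\Pi}\ \min_{\zeta}\sum_{v\in X}\frac{|\Delta(v)-\zeta|}{s}.$$

The list is a *cover* if the ends of every arc share a cluster, and if $(\Pi,s)\in\mathcal C$ implies $(\Pi,s')\in\mathcal C$ for every scale $s'>s$. Let $\rho_e$ be the least scale of a cluster containing both ends of $e$.

We maintain prices $p$, a cover $\mathcal C$ and a number $\Gamma$ satisfying the following conditions.

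- **(C1)** $\mathrm{gap}(p)\le\Gamma$.
- **(C2)** $\sum_e u_e(\rho_e-|r_e(p)|)^+\le\Gamma/\beta^3$.
- **(C3)** $\|p'-p''\|_{\mathcal C}\le Kn$ whenever $\mathrm{gap}(p'),\mathrm{gap}(p'')\le\Gamma$.

Condition (C2) says that the clusters are fine enough to resolve the reduced costs. Condition (C3) says that an average node moves little relative to its clusters. When $p$ and $\mathcal C$ are fixed we write $r_e$ and $\|\Delta\|$.

We next relax $g$ around $p$. The relaxation depends on a simple set $U$ of arcs and a bound $M\ge|U|$, whose purpose is explained in Section 4.4. Let
$$\rho'_e=\max\Big(\rho_e,\frac{\Gamma}{\beta^3Mu_e}\Big)\ \text{ for } e\in U,\qquad \rho'_e=\rho_e\ \text{ otherwise.}$$
By (C2),
$$\sum_e u_e(\rho'_e-|r_e|)^+\le 2\Gamma/\beta^3. \tag{1}$$
Let $s_e$ be the least scale that is at least $\max(|r_e|,\rho'_e)$. The *mass* of $e$ is $\mu_e=nu_es_e/\Gamma$.

For $e=vw$, let $t_e(\Delta)=\Delta(w)-\Delta(v)$ if $r_e\ge0$, and $t_e(\Delta)=\Delta(v)-\Delta(w)$ otherwise. This is the movement of the reduced cost toward zero, and
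$$\frac n\Gamma\big(g(p+\Delta)-g(p)\big)=\ell(\Delta)+\frac n\Gamma\sum_e u_e(t_e-|r_e|)^+, \tag{2}$$
where $\ell(\Delta)=-\frac n\Gamma\big(d\cdot\Delta+\sum_{r_e<0}u_et_e\big)$. One scan gives the coefficients of $\ell$.

Choose a constant integer $T$ with $\beta^{T-10}\ge n^2$. Give each arc an independent *threshold* $T_e\in\{10,\dots,T\}$, with $\Pr[T_e\le j]=\beta^{j-T}$ for $10\le j\le T$. The *relaxed objective* is
$$\Psi(\Delta)=\ell(\Delta)+\sum_e\mu_e\tau_e^+,\qquad \tau_e=t_e(\Delta)/s_e-T_e .$$

**Lemma 3.1** *For all thresholds and all $\Delta$,*
$$\Psi(\Delta)\le \tfrac n\Gamma\big(g(p+\Delta)-g(p)\big), \tag{3}$$
$$g(p+\Delta/\beta^2)-g(p)\le \frac{\Gamma}{n\beta^2}\Psi(\Delta)+\frac{2\Gamma}{\beta^3}, \tag{4}$$
$$\Psi(\Delta)\ge\|\Delta\|/K-4\beta^2n. \tag{5}$$

*Proof:* Inequality (3) follows from (2) and $T_es_e\ge|r_e|$. Since $T_es_e\le\beta^2\max(|r_e|,\rho'_e)$, we have
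$$(t_e/\beta^2-|r_e|)^+\le(t_e-T_es_e)^+/\beta^2+(\rho'_e-|r_e|)^+ .$$
With (1) and (2), this gives (4).

Let $p^*$ be optimal, let $p'$ be arbitrary, and put $y=\max(1,\mathrm{gap}(p')/\Gamma)$. By convexity, $p^*+(p'-p^*)/y$ has gap at most $\Gamma$. So (C1) and (C3) give $\|p'-p\|\le Kn(2+\mathrm{gap}(p')/\Gamma)$. Take $p'=p+\Delta/\beta^2$ and apply (4) to obtain (5). ∎

A *port* is a pair $a=(v,X)$, where $X$ is a cluster containing $v$. There are $O(n)$ ports. We give each cluster a variable center $\zeta_X$ and write $\xi=(\Delta,\zeta)$. If $X$ has scale $s$, we put $x_a=(\Delta(v)-\zeta_X)/s$. Thus $\|\Delta\|=\min_\zeta\|x\|_1$.

Each arc $e$ is assigned to the first cluster of scale $s_e$ containing its ends. This gives it two ports $a_e,b_e$, ordered so that
$$\tau_e=x_{a_e}-x_{b_e}-T_e .$$
Because of the root arcs, $x$ determines $\xi$ through a linear map of norm $n^{O(1)}$.

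## 4 Solving One Problem with Few Scans

### 4.1 Finding an Initial Solution

**Lemma 4.1** *Conditions (C1)–(C3) hold for $p=0$ and $\Gamma=2nu_0c_0$, with the single cluster $V$ at every scale from $s_0$ upward. Here $s_0$ is the largest scale not exceeding $c_0/\beta^3$.*

*Proof:* The root arcs give $g(p')\ge\frac{u_0}2\sum_v|p'(v)|-nu_0c_0$. Also $g(0)\le u_0c_0$. This proves (C1). It also shows that $\sum_v|p'(v)|\le8nc_0$ whenever $\mathrm{gap}(p')\le\Gamma$. So the norm in (C3) is at most $32nc_0/s_0\le Kn$. The total capacity is at most $2nu_0$, which gives (C2). ∎

### 4.2 Sampling the Arcs

Call an arc *light* if $\mu_e<1/Z$. Give each arc an independent uniform *priority* $\pi_e\in[0,1]$, and call it *sampled* if $\pi_e\le Z\mu_e$. Let $\chi_e=\max(1,1/(Z\mu_e))$ for sampled arcs and $\chi_e=0$ for the others. Then $\mathbf E\chi_e=1$, and every sampled arc has $\chi_e\mu_e=\max(\mu_e,1/Z)$.

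We cannot just reweight $\Psi$ by $\chi$. Its linear and nonlinear parts may be large and nearly cancel, and the sampling error would swamp their sum. Instead we sample the difference between $\Psi$ and a good affine lower bound. For $f\in[0,1]^E$ let
$$\Psi_f(\Delta)=\ell(\Delta)+\sum_e\mu_ef_e\tau_e .$$
We call $f$ a *$\theta$-anchor* if $\Psi_f(\Delta)\ge-\theta\|\Delta\|-\beta^3n$ for all $\Delta$. Taking $\Delta=0$ shows that $\sum_e\mu_ef_e\le\beta^3n$. Anchors are stored explicitly.

Fix a $\theta$-anchor $f$ with $\theta\ge W$, and then draw fresh priorities.

**Lemma 4.2** *With high probability the following holds for all vectors $x',x''$ indexed by the ports. Put $\tau'_e=x'_{a_e}-x''_{b_e}-T_e$ and*
$$B=\sum_{e\ \mathrm{light}}\mu_e\big((\tau'_e)^+-f_e\tau'_e\big).$$
*Let $\hat B$ be the same sum with $\chi_e\mu_e$ in place of $\mu_e$. Then*
$$|\hat B-B|\le\epsilon B+\tfrac12\epsilon W\,(\|x'\|_1+\|x''\|_1+1).$$

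*Proof:* Write $\tau^+-f\tau=(1-f)\tau^++f\tau^-$. We treat the two terms, and each threshold value $j$, separately.

For a set $A$ of ports, let $|A|_*$ be the smaller of the sizes of $A$ and its complement. For two sets $A,A'$, let $y(A,A')$ be the sum of $\mu_e(1-f_e)$ over light arcs with $T_e=j$, $a_e\in A$ and $b_e\in A'$. Its sampled version $\hat y$ is a sum of independent terms in $[0,1/Z]$. By Bernstein's inequality and a union bound, with high probability all pairs satisfy
$$|\hat y-y|\le\epsilon y+O\Big(\frac{\log n}{\epsilon Z}\Big)(|A|_*+|A'|_*+1).$$

Take $A=\{a:x'_a>t+j\}$ and $A'=\{b:x''_b<t\}$, and integrate over $t$. The integral of $y$ is the sum of $\mu_e(1-f_e)(\tau'_e)^+$ over the light arcs of threshold $j$. The integrals of $|A|_*$ and $|A'|_*$ are at most $\|x'\|_1$ and $\|x''\|_1$. Both $y$ and $\hat y$ vanish when $|t|>T+\|x'\|_1+\|x''\|_1$.

The terms $f_e(\tau'_e)^-$ are handled in the same way, with $A=\{a:x'_a<t+j\}$ and $A'=\{b:x''_b>t\}$. The lemma follows because $1/(\epsilon Z)=\epsilon W/\beta$. ∎

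Define the convex function
$$Q_0(\xi)=\Psi_f(\Delta)+\sum_e\chi_e\mu_e(\tau_e^+-f_e\tau_e)+2\epsilon\theta\|x\|_1 .$$
When $x'=x''=x$, the anchor gives $B\le\Psi-\Psi_f\le\Psi+\theta\|x\|_1+\beta^3n$. Lemma 4.2 therefore yields
$$(1-\epsilon)\Psi-n/\beta\ \le\ Q_0\ \le\ (1+\epsilon)\Psi+4\epsilon\theta\|x\|_1+n/\beta. \tag{6}$$

We sometimes add a barrier. Let $F$ be a possibly empty list of at most $nZ$ sampled arcs. Let $\nu\ge0$ satisfy $\nu|F|\le2n/\beta^3$, and $\nu\le\chi_e\mu_e$ for all $e\in F$. Put
$$Q=Q_0-\frac\nu2\sum_{e\in F}\ln(1+|\tau_e|).$$
The function $\psi(\tau)=|\tau|-\ln(1+|\tau|)$ is convex, and $\nu\tau^+-\frac\nu2\ln(1+|\tau|)=\frac\nu2(\tau+\psi(\tau))$. Hence $Q$ is convex.

The subtracted sum is at most $\frac n{\beta^3}\ln(1+T+\|\Delta\|)$, which is at most $n/\beta+\|\Delta\|/(2K)$. By (5) and (6),
$$Q(0)\le n/\beta\qquad\text{and}\qquad Q\ge-5\beta^2n. \tag{7}$$

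Finally, let
$$h(y)=(1+|y|)\ln(1+|y|)-|y|,\qquad H(x)=\sum_a h(x_a),\qquad \Phi=Q+H/\Lambda .$$
The next theorem is proved in Section 5.

**Theorem 4.3** *Given the affine part of $Q$, procedure FOLLOW finds the minimizer of $\Phi$ with high probability. The minimizer satisfies $\|x\|_1\le D$. The procedure also returns a list $Y$ of $\beta^{O(1)}Zn$ sampled arcs, containing every sampled arc with $\tau_e\ge0$ at the minimizer. It uses $\beta^{O(1)}R$ scans, all with one template, and $\beta^{O(1)}(n^2/R+n^{15/8})$ additional time.*

### 4.3 Improving the Anchor

The minimizer of $\Phi$ supplies a good affine lower bound, but this bound uses the inflated masses $\chi_e\mu_e$. To get an anchor we must return to the true masses. We do so only at the few ports where much mass is involved.

**Lemma 4.4** *Given a $\theta$-anchor $f$ with $\theta\ge2W$, we can find a $(\theta/2)$-anchor with high probability. This takes one call of FOLLOW and one explicit flow computation on $|\mathrm{supp}\,f|+\beta^{O(1)}n^{15/8}$ arcs. The new anchor is supported on these arcs.*

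*Proof:* Call FOLLOW with $F=\emptyset$, and let $x^0$ be the port vector of the minimizer.

By the optimality condition there are subgradients $\hat f_e\in[0,1]$ of the terms $\tau_e^+$ with the following property. The same point remains a minimizer, with the same value, when each $\tau_e^+$ is replaced by $\hat f_e\tau_e$ and $H$ by its tangent at $x^0$. We may take $\hat f_e=0$ outside $Y$.

The tangent is nonpositive at $0$, and its slopes have magnitude at most $\ln(1+D)\le\Lambda$. So (7) gives, for all $\xi$,
$$\hat\Psi(\Delta):=\Psi_f(\Delta)+\sum_e\chi_e\mu_e(\hat f_e-f_e)\tau_e\ \ge\ -5\beta^2n-(2\epsilon\theta+1)\|x\|_1. \tag{8}$$
The vector $\hat f$ is needed only in the analysis.

Define the *load* of a port as the sum, over its light arcs, of
$$\mu_ef_e+\chi_e\mu_ef_e+\chi_e\mu_e[e\in Y].$$
Summed over all light arcs, the first term is at most $\beta^3n$. The second is at most $2\beta^3n$ with high probability, and the third is at most $|Y|/Z$. Hence the set $S$ of ports with load above $\theta/4$ has size $\beta^{O(1)}n/W$.

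Let $E'$ consist of $\mathrm{supp}\,f$, the list $Y$, and all arcs with a port in $S$. This set has the stated size and can be listed directly. We claim that for all $\xi$,
$$\ell(\Delta)+\sum_{e\in E'}\mu_e\tau_e^+\ \ge\ -\tfrac\theta3\|x\|_1-6\beta^2n. \tag{9}$$

For $a\in S$ put $x'_a=x''_a=x_a$. For $a\notin S$ put $x'_a=\min(x_a,0)$ and $x''_a=\max(x_a,0)$. Then $\tau'_e\le\tau_e$ for all arcs, and $\tau'_e<0$ outside $E'$. Let
$$\kappa_e=\mu_ef_e+(1-\epsilon)\chi_e\mu_e(\hat f_e-f_e).$$
Lemma 4.2 gives $B\ge(1-\epsilon)\hat B-\epsilon W(\|x\|_1+1)$. Using $(\tau'_e)^+\ge\hat f_e\tau'_e$ in $\hat B$, we get
$$\sum_{e\in E'\ \mathrm{light}}\mu_e\tau_e^+\ \ge\sum_{e\ \mathrm{light}}\mu_ef_e\tau'_e+B\ \ge\sum_{e\ \mathrm{light}}\kappa_e\tau'_e-\epsilon W(\|x\|_1+1).$$
Ports outside $S$ have load at most $\theta/4$. So replacing $\tau'$ by $\tau$ in the last sum changes it by at most $\frac\theta4\|x\|_1$.

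If $e$ is not light, then $0\le\kappa_e\le\mu_e$, and $\kappa_e=0$ unless $e\in E'$. Such an arc contributes at least $\kappa_e\tau_e$ to the left side of (9).

Finally, $\ell+\sum_e\kappa_e\tau_e=\epsilon\Psi_f+(1-\epsilon)\hat\Psi$. The anchor property and (8) now give (9), since $\theta/4+4\epsilon\theta+1\le\theta/3$.

By linear programming duality, (9) implies that some $f'\in[0,1]^{E'}$ satisfies $\Psi_{f'}\ge-\frac\theta3\|x\|_1-6\beta^2n$ everywhere. Finding it is a minimum-cost flow problem whose nodes are $V$ and the clusters. Each $e\in E'$ gives an arc of capacity $\mu_e/s_e$ and cost $T_es_e$, and $f'_e$ is the fraction of this capacity used. Each port of scale $s$ gives two opposite arcs of cost zero and capacity $\theta/(3s)$. The demands come from $\ell$. ∎

By (5), $f=0$ is a $\theta$-anchor for every $\theta\ge\sum_e\mu_e$, and this sum is $n^{O(1)}$. So $O(\log n)$ applications of Lemma 4.4 give a $W$-anchor.

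### 4.4 Improving the Prices and the Cover

Procedure RECENTER decreases $\Gamma$ and builds an entirely new cover. Its set $U$ holds the arcs not yet covered by new clusters.

> **RECENTER**$(p,\mathcal C,\Gamma)$
>
> Set $U\leftarrow E$ and $p_0\leftarrow p$. Let $M$ be the least power of $\beta$ that is at least $n^2$.
>
> For $j=1,2,\dots$, while $M\ge1$:
>
> 1. Draw thresholds, form $\Psi$ at $p$, and find a $W$-anchor.
> 2. Draw fresh priorities. Set $N=\min(M,nZ/\beta^3)$, $\nu=n/(\beta^3N)$ and $F=\{e\in U:\pi_e\le N/M\}$.
> 3. Call FOLLOW, and let $z$ be the $\Delta$-part of the minimizer. Set $p_j=p+z/\beta^2$.
> 4. Let $\hat s_e$ be the least scale that is at least $\max(s_e,|t_e(z)|)$. For each scale $s$, form the undirected graph of the arcs of $F$ with $\hat s_e=s$, and add $\lfloor N/n\rfloor$ loops at each of their ends. Apply Theorem 2.2 with $\phi=\beta^{-2}$. Add the other nodes as singletons to get a partition $\Pi_{j,s}$.
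> 5. Remove from $U$ every arc $e$ whose ends share a part of $\Pi_{j,\hat s_e}$. Set $M\leftarrow M/\beta$.
>
> After the last round $q$, return the average $\bar p$ of $p_0,\dots,p_q$, and the pairs $(\Pi_{j,s},s/\beta^8)$ with their copies at all larger scales.

There are $q=O(1)$ rounds. The set $U$ is stored as a formula. Each round adds $O(1)$ tests, so $U$, $F$, the set of sampled arcs, and the sets $\{e:s_e=s\}$ are all simple.

The choice of $F$ and $\nu$ is permitted. For $e\in U$ we have $\mu_e\ge n/(\beta^3M)$. So the arcs of $F$ are sampled and have $\chi_e\mu_e\ge\nu$. If $|U|\le M$, then $|F|\le2N$ with high probability, and one scan lists $F$.

**Lemma 4.5** *Suppose $|U|\le M$ at the start of round $j$. With high probability:*

*(a) $\mathrm{gap}(p_j)\le(1-\frac1{2\beta^2})\Gamma$;*

*(b) the list $\mathcal C_j$ of pairs $(\Pi_{j,s},s)$ satisfies $\|p'-p''\|_{\mathcal C_j}\le\beta^8n$ whenever $\mathrm{gap}(p'),\mathrm{gap}(p'')\le\Gamma$;*

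*(c) at most $M/\beta$ arcs remain in $U$.*

*Proof:* Let $\mathrm{gap}(p')\le\Gamma$, and let $\xi'$ consist of $p'-p$ and its best centers. By (C3), its port vector has $\ell_1$-norm at most $Kn$, so $H/\Lambda\le n/\beta$ there. By (6) with $\theta=W$,
$$\Phi(\xi')\le(1+\epsilon)\Psi(p'-p)+3n/\beta. \tag{10}$$

(a) Take $p'$ optimal. By (3) and (10), $\min\Phi\le-n\,\mathrm{gap}(p)/\Gamma+3n/\beta$. Since $\|z\|\le D$, the barrier at $z$ is at most $n/\beta$. So (6) gives $\Psi(z)\le-n\,\mathrm{gap}(p)/\Gamma+6n/\beta$. By (4),
$$\mathrm{gap}(p_j)\le(1-\beta^{-2})\,\mathrm{gap}(p)+8\Gamma/\beta^3,$$
which implies (a).

(b) We have $\psi''(y)=(1+|y|)^{-2}$. Within distance $1+|\tau|$ of $\tau$, this is at least $\frac14(1+|\tau|)^{-2}$. Consequently
$$\psi(\tau')-\psi(\tau)-\psi'(\tau)(\tau'-\tau)\ \ge\ \frac{|\tau'-\tau|}{4(1+|\tau|)}-\frac14 .$$

Now $\Phi$ is $\frac\nu2\sum_F\psi(\tau_e)$ plus a convex function. Hence $\Phi(\xi')-\min\Phi$ is at least $\nu/2$ times the sum of these remainders, taken with $\tau=\tau_e(z)$ and $\tau'=\tau_e(p'-p)$. By (3), (7) and (10), it is also at most $6\beta^2n$. Thus
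$$\sum_{e\in F}\frac{|t_e(p'-p-z)|}{s_e(1+|\tau_e(z)|)}\le\frac{48\beta^2n}{\nu}+|F|\le50\beta^5N .$$

Each denominator is at most $(T+2)\hat s_e$. Adding the inequalities for $p'$ and $p''$ gives
$$\sum_{e\in F}|t_e(p'-p'')|/\hat s_e\le\beta^6N. \tag{11}$$

In each graph of Step 4, every node has degree at least $N/n$. So a subset $S$ of a part $X$ is joined to $X\setminus S$ by at least $\frac{N}{\beta^2n}\min(|S|,|X\setminus S|)$ edges. Apply this to the level sets of $\Delta=p'-p''$ and integrate. If $\zeta$ is a median of $\Delta$ on $X$, we get
$$\sum_{v\in X}|\Delta(v)-\zeta|\le\frac{\beta^2n}{N}\sum_{e\subseteq X}|t_e(\Delta)|,$$
where the sum is over the edges of that graph. Dividing by $s$, summing, and using (11) proves (b).

(c) The partitions cut $O(N\beta^{-2}\log^3n)\le N/(4\beta)$ arcs of $F$ in total. If $N=M$, then $F=U$ and we are done.

Otherwise $N/\beta\ge\beta n$. The set that remains is determined by $O(1)$ partitions and by $z$, which is stored with $O(\log n)$ bits per node. It is therefore one of $2^{O(n\log n)}$ candidates that are fixed before Step 2. A candidate with more than $M/\beta$ arcs contains at least $N/(2\beta)$ arcs of $F$, except with probability $e^{-N/(8\beta)}$. A union bound proves (c). ∎

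**Theorem 4.6** *With high probability, the output of RECENTER satisfies (C1)–(C3) with $\bar\Gamma=(1-\frac1{5\beta^2})\Gamma$.*

*Proof:* By Lemma 4.5(c), $U$ is empty at the end, so the output is a cover. By convexity and Lemma 4.5(a), $\mathrm{gap}(\bar p)\le(1-\frac1{4\beta^2})\Gamma$, which gives (C1).

Copying partitions to larger scales at most doubles the norm. By Lemma 4.5(b), the norm in (C3) is at most $2q\beta^{16}n\le Kn$.

It remains to prove (C2). Let $\bar r_e$ be the average of $|r_e(p_0)|,\dots,|r_e(p_q)|$. The function $g$ is $\frac12\sum_eu_e|r_e|$ plus an affine function, so
$$\sum_eu_e\big(\bar r_e-|r_e(\bar p)|\big)=2\Big(\frac1{q+1}\sum_jg(p_j)-g(\bar p)\Big)\le2\Gamma .$$

Consider the round $j$ in which $e$ leaves $U$, and let $o_e=(\rho'_e-|r_e(p)|)^+$ in that round. By (1), $\sum_eu_eo_e\le2q\Gamma/\beta^3\le\Gamma$. We have
$$s_e\le\beta(|r_e(p)|+o_e),\qquad |t_e(z)|=\beta^2|r_e(p_j)-r_e(p)|\le\beta^2(q+1)\bar r_e .$$
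Hence $\hat s_e\le\beta^4(\bar r_e+o_e)$, and the new $\rho_e$ is at most $(\bar r_e+o_e)/\beta^4$. Since $\bar r_e\ge|r_e(\bar p)|$, the new sum in (C2) is at most
$$\beta^{-4}\sum_eu_e\big(\bar r_e+o_e-|r_e(\bar p)|\big)\le3\Gamma/\beta^4\le\bar\Gamma/\beta^3 .\qquad ∎$$

### 4.5 Putting It Together

*Proof of Theorem 1.2:* Start from Lemma 4.1 and call RECENTER $O(\beta^2\log n)$ times, until $\Gamma\le n^{-c}$. Then apply Lemma 2.3. Each call uses FOLLOW and Lemma 4.4 $O(\log n)$ times. The totals are $\beta^{O(1)}R$ scans and $\beta^{O(1)}(n^2/R+n^{15/8})$ time. Dividing $\gamma$ by an absolute constant gives the stated bounds.

It remains to check that a fixed range of scales suffices. Prices of gap at most $\Gamma$ are polynomially bounded, by the proof of Lemma 4.1. Also $\rho'_e\le|r_e|+\Gamma$ by (1). So $s_e$ and $\hat s_e$ are polynomially bounded. In the other direction, arcs of $U$ have $\hat s_e\ge\Gamma/(\beta^3Mu_0)$, so Step 4 can omit all smaller scales. ∎

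## 5 Implementing FOLLOW

The function $Q$ may have $n^2$ terms. We follow the minimizer $\xi(\lambda)$ of $\lambda Q+H$ as $\lambda$ increases from $0$ to $\Lambda$, keeping only the terms that matter nearby. We write $x(\lambda)$ for its port vector, so $x(0)=0$.

### 5.1 Solving Explicit Subproblems

The following is a standard scaling argument.

**Lemma 5.1** *Suppose we are given $m$ convex functions, each of the difference of two variables and defined on an interval containing $0$. Suppose the intervals and Lipschitz constants are polynomially bounded, the endpoints lie on a common grid of spacing $n^{-O(1)}$, and each function can be evaluated in polylogarithmic time. Then their sum can be minimized to any inverse polynomial accuracy in $m\,n^{o(1)}$ time, for $m\le n^{O(1)}$.*

*Proof:* Restrict the variables to a sufficiently fine grid, of spacing $\delta$. At the current point, interpolate each function linearly at the displacements $0,\pm\delta,\pm2\delta,\pm4\delta,\dots$ that lie in its domain. Minimizing the sum of these interpolants is the dual of a minimum-cost flow problem with $O(m\log n)$ arcs. Theorem 2.1 gives a minimizer on the grid.

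Each interpolant is at least the function it replaces. At half of any feasible grid displacement, convexity shows that it is at most the average of the function's values at zero and at the full displacement. So each iteration halves the excess over the grid optimum, and $O(\log n)$ iterations suffice. ∎

### 5.2 Properties of the Path

By (7), $Q(0)-\inf Q\le\beta^3n$. Comparing $\xi(\lambda)$ with $0$ gives $Q(\xi(\lambda))\le Q(0)$ and $H(x(\lambda))\le\Lambda\beta^3n$. Since $h(y)\ge|y|-1$,
$$\sum_a(1+|x_a(\lambda)|)\le D. \tag{12}$$

Let $\eta(y)=\int_0^y(1+|t|)^{-1/2}dt$, and apply $\eta$ to vectors coordinatewise. The *length* of a step from $\lambda$ to $\lambda'$ is $\|\eta(x(\lambda'))-\eta(x(\lambda))\|_2$.

**Lemma 5.2** *Any increasing sequence of steps from $\lambda$ to $\lambda'$ has total length at most $\sqrt{(\lambda'-\lambda)\beta^3n}$. In particular, the whole path has length at most $\sqrt D$.*

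*Proof:* Consider one step, from $\xi$ at $\lambda$ to $\xi'$ at $\lambda'$. Adding the two optimality inequalities gives
$$\langle\nabla H(x')-\nabla H(x),\,x'-x\rangle\le(\lambda'-\lambda)\big(Q(\xi)-Q(\xi')\big).$$
Since $h''=(\eta')^2$, the Cauchy–Schwarz inequality shows that the left side is at least the squared length of the step. Take square roots, sum over the steps, and apply Cauchy–Schwarz again. The decreases of $Q$ total at most $\beta^3n$. ∎

The next lemma is the reason for the random thresholds.

**Lemma 5.3** *With high probability, at every point of the path only $\beta^{O(1)}Zn$ sampled arcs have $\tau_e\ge-9$.*

*Proof:* First we count the sampled arcs with $\tau_e\ge1$ at $\xi=\xi(\lambda)$. For such an arc, the average of $\tau_e^+$ at $0$ and $\xi$ exceeds its value at $\xi/2$ by at least $1/2$. Its coefficient in $Q$ is at least $1/Z$. If we remove these terms for the arcs outside $F$, the rest of $Q$ is convex. Since
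$$\tfrac12\big(Q(0)+Q(\xi)\big)-Q(\xi/2)\le\beta^3n,$$
there are at most $2\beta^3Zn+|F|$ such arcs.

The set of sampled arcs and their ports are independent of the thresholds. Fix an integer vector $y$ on the ports with entries in $[-D,D]$. Let $N_1$ count the sampled arcs with $T_e\le y_{a_e}-y_{b_e}+9$. Let $N_2$ count those with $T_e\le y_{a_e}-y_{b_e}-2$. For every integer $j$,
$$\Pr[T_e\le j+11]\le\beta^{11}\big(\Pr[T_e\le j]+n^{-2}\big).$$
Hence $\mathbf EN_1\le\beta^{11}(\mathbf EN_2+1)$.

There are $2^{O(n\log n)}$ vectors $y$. By Chernoff bounds, with high probability all of them satisfy $N_1=O(\beta^{11}(N_2+n\log n))$. Take $y=\lfloor x(\lambda)\rfloor$. Then $N_1$ counts every sampled arc with $\tau_e\ge-9$, and $N_2$ counts only arcs with $\tau_e\ge1$. ∎

### 5.3 Following the Path

Let $L=\sqrt n$, and let $[x]$ denote $x$ with each coordinate truncated to $[-L,L]$. We keep a reference vector $\bar x\in[-L,L]^{\mathrm{ports}}$ within distance $1$ of the computed $[x(\lambda)]$ in each coordinate. The list $Y$ consists of the sampled arcs for which
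$$\bar x_{a_e}-\bar x_{b_e}\ge T_e-6\qquad\text{or}\qquad\min(|\bar x_{a_e}|,|\bar x_{b_e}|)\ge L-T-3. \tag{13}$$
Initially $\bar x=0$ and $Y$ is empty.

Truncation does not increase positive differences, so arcs of the first kind have $\tau_e\ge-9$. By (12), there are $O((D/L)^2)$ arcs of the second kind. Lemma 5.3 therefore gives $|Y|\le\beta^{O(1)}Zn$.

On the open region $\|[x]-\bar x\|_\infty<3$, every sampled arc outside $Y$ has $\tau_e<0$. To see this, note that its truncated difference is less than $T_e$. If $\tau_e\ge0$, then $x_{a_e}>L$ or $x_{b_e}<-L$. In either case both truncated coordinates have magnitude greater than $L-T$, and the arc satisfies the second condition of (13).

Let $Q_Y$ be $Q$ with the terms $\chi_e\mu_e\tau_e^+$ deleted for $e\notin Y\cup F$. The convex functions $Q_Y$ and $Q$ agree on this region. So if the minimizer of either $\lambda'Q_Y+H$ or $\lambda'Q+H$ over the box $\|x\|_\infty\le D$ lies in the region, it minimizes both.

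To *test* a value $\lambda'$, we minimize $\lambda'Q_Y+H$ over the box by Lemma 5.1. The value *passes* if the result satisfies $\|[x]-\bar x\|_\infty\le2$. Since $h''\ge1/(1+D)$ on the box, we obtain the minimizer itself to any inverse polynomial accuracy. A passing test thus yields $\xi(\lambda')$. A failing test shows that $\|[x(\lambda')]-\bar x\|_\infty\ge2-o(1)$.

We restrict $\lambda$ to a grid containing $0$ and $\Lambda$, of spacing just below $1/(16(1+L)\beta^3n)$. By Lemma 5.2, the vectors $[x(\lambda)]$ at neighboring grid points differ by at most $1/4$ in each coordinate.

> **FOLLOW**
>
> Start at $\lambda=0$, and repeat until $\lambda=\Lambda$:
>
> 1. If $\Lambda$ passes, move to it. Otherwise use binary search to move to a grid value that passes and whose successor fails.
> 2. *Reset* each port with $|[x_a]-\bar x_a|>1$, by setting $\bar x_a=[x_a]$ and updating $Y$.
> 3. If Step 2 would bring the work on resets since the last rebuild above $n^2/R^2$, *rebuild* instead: set $\bar x=[x]$ and recompute $Y$.

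*Proof of Theorem 4.3:* Correctness, and the claims about $Y$ and $\|x\|_1$, were shown above. We bound three costs.

*Steps.* In each step except the last, some truncated coordinate starts within $1+o(1)$ of its reference value and ends at least $7/4-o(1)$ away from it. So the step has length $\Omega(L^{-1/2})$. By Lemma 5.2 there are $O(\sqrt{DL})=\beta^{O(1)}n^{3/4}$ steps. Each makes $O(\log n)$ tests of size $\beta^{O(1)}Zn=\beta^{O(1)}n^{9/8}$. The total is $\beta^{O(1)}n^{15/8}$.

*Resets.* A reset changes $\bar x_a$ by at most $2$. By (13), it can affect an arc only if the arc's other port $b$ has $|\bar x_b|\ge|\bar x_a|-T-3$. By (12) there are $O(D/(1+|\bar x_a|))$ such ports. We keep the ports sorted and examine these pairs directly. We measure work in pairs examined, each of which takes polylogarithmic time.

Since $\bar x_a$ was last set, $\eta(x_a)$ has moved by $\Omega((1+|\bar x_a|)^{-1/2})$. So the work of a reset is $O(D)$ times the square of this movement.

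Consider the steps from one rebuild through the next. Let $v_a$ be the total variation of $\eta(x_a)$ over these steps. The resets they call for have work $O(D\sum_av_a^2)$, and this exceeds $n^2/R^2$. By the triangle inequality, the total length of the steps is at least
$$\Big(\sum_av_a^2\Big)^{1/2}=\Omega\Big(\frac n{R\sqrt D}\Big).$$
By Lemma 5.2 there are $O(DR/n)=\beta^{O(1)}R$ rebuilds. The total work on resets is therefore $\beta^{O(1)}n^2/R$.

*Rebuilds.* The sampled arcs with $t_e(\Delta)\ge(T_e-6)s_e$ form a simple set. By Lemma 5.3 it has fewer than $n^{3/2}$ arcs, so one scan lists it. It contains all arcs of the first kind in (13). Those of the second kind are found by examining $O((D/L)^2)=\beta^{O(1)}n$ pairs. There is at most one rebuild per step, so this time is within the bound for the steps. ∎

### 5.4 Rounding the Numbers

All quantities above are polynomially bounded, and all the objectives have polynomial Lipschitz constants on the regions used. We round computed vectors and coefficients to multiples of $n^{-C'}$, for a sufficiently large constant $C'$. Priorities are drawn to the same precision, which with high probability changes no comparison.

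The errors do not accumulate. Only (C1)–(C3) and the anchor inequality are passed from one stage to the next. Theorem 4.6 establishes (C1)–(C3) with inverse polynomial room to spare. Lemma 4.4 obtains $\theta/3$ and $6\beta^2n$ where $\theta/2$ and $\beta^3n$ are required, while rounding changes $\Psi_f$ by $o(1+\|\Delta\|)$. Thus $O(\log n)$ bits per number suffice.

## 6 Solving Many Problems at Once

### 6.1 Sharing the Scans

We use the following theorem of Alman and Vassilevska Williams.

**Theorem 6.1** [1, Theorem 1] *Let $k\ge J^{18}$. Given a $k\times J$ and a $J\times k$ integer matrix with entries of magnitude $k^{O(1)}$, any $k^2/\sqrt J$ prescribed entries of their product can be computed in $O(k^2/J^{0.063})$ time.*

The next proof uses known reductions from inequalities to equations [15] and from equations to thin products [1, 16]. We take a minimum over several primes to obtain exact counts.

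**Lemma 6.2** *Let $n^{\Omega(1)}\le k\le n$. Suppose each of the $k$ problems of Theorem 1.1 requests a scan, all with the same template and the same random labels. With high probability, all the scans can be answered in $\tilde O(n^2k^{0.9965})$ time.*

*Proof:* Let $J=\lfloor k^{1/18}\rfloor$, and divide the nodes into groups of size $\lfloor\sqrt J/\log^3n\rfloor$. For each problem $i$, node $v$ and group, we shall count the arcs of the requested set that lead from $v$ into the group. We first do so in the common network $G$.

The formula is a disjoint union of $O(1)$ conjunctions of tests. Scale all numbers to integers. For one test, let
$$S_j=\lfloor\varphi/2^j\rfloor+\lfloor\alpha/2^j\rfloor+\lfloor\alpha'/2^j\rfloor .$$
Then $2S_{j+1}\le S_j\le2S_{j+1}+3$, and $S_j\le0$ for large $j$. So $S_0>0$ exactly when there is a $j$ with $S_j\in\{1,2,3\}$ and $S_{j+1}\in\{-1,0\}$, and this $j$ is unique.

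A constant number of equations can be packed into one by positional notation. The set is therefore a disjoint union of polylogarithmically many sets of the form
$$\varphi(vw)+\alpha_i(v)+\alpha'_i(w)=0,$$
with polynomially bounded integers and with $\varphi$ independent of $i$.

Choose a random prime $P\le\sqrt J$. Fix a group of heads, a block of $k$ tails, and a residue $\varrho$ modulo $P$. The inner index of our product is a pair $(w,t)$, where $w$ is in the group and $t$ is a residue. There are at most $J$ such pairs.

- The first matrix has a $1$ at $(i,(w,t))$ if $\alpha'_i(w)+\varrho+t\equiv0$.
- The second has a $1$ at $((w,t),v)$ if $vw$ is an arc and $\varphi(vw)\equiv t$.

If $\alpha_i(v)\equiv\varrho$, then entry $(i,v)$ of the product counts the solutions modulo $P$ in the group. The $k^2$ pairs $(i,v)$ can be split into $O(\sqrt J)$ sets, each of size at most $k^2/\sqrt J$ and with a single residue $\varrho$. By Theorem 6.1, all groups and blocks together take time
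$$\tilde O\Big(\frac n{\sqrt J}\cdot\frac nk\cdot\sqrt J\cdot\frac{k^2}{J^{0.063}}\Big)=\tilde O(n^2k^{0.9965}).$$

The modular count is never too small. A nonzero sum has $O(\log n)$ prime divisors, and there are $\Omega(\sqrt J/\log n)$ primes to choose from. By the choice of group size, each count is exact with probability at least $1/2$. The minimum over $O(\log n)$ independent primes is therefore exact with high probability.

We then correct the counts of each problem by examining its altered arcs. This takes $\tilde O(kn^{1.99})$ time, which is within the bound. Weighted sums are obtained one binary digit of the weight at a time, and sums over entering arcs by symmetry. To list a set of at most $n^{3/2}$ arcs, we examine the groups with nonzero counts. This takes $\tilde O(n^{3/2}\sqrt J)$ time per problem. ∎

*Proof of Theorem 1.1:* If $k\le n^\gamma$, we solve the problems separately by Theorem 2.1.

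If $n^\gamma<k\le n$, we run the algorithm of Theorem 1.2 on all the problems, with $R=k^{0.00175}$. They share the tables of random labels, which take $\beta^{O(1)}n^2$ time to generate. Each problem sees labels with the required distribution, so a union bound controls the failures.

The sequences of values of $\Gamma$, $M$ and $\theta$ can be fixed in advance, as can the number and scales of the partitions. So the template of a scan depends only on the position in this schedule. Prices and partitions enter only through the arguments. Within a call of FOLLOW, we run each problem until it requests its next rebuild or finishes, and then answer the requests together.

There are $\beta^{O(1)}R$ batches. By Lemma 6.2 the total time is
$$\beta^{O(1)}\big(Rn^2k^{0.9965}+kn^2/R+kn^{15/8}\big)=\beta^{O(1)}n^2k^{0.99825}.$$
Rescaling $\gamma$ gives the first bound. For $k>n$, we process the problems $n$ at a time. ∎

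### 6.2 Consequences

**Corollary 6.3** *For polynomially bounded integer data, with high probability:*

*(a) $k$ transportation problems with common $n\times n$ cost and capacity matrices and arbitrary marginals can be solved in $O(kn^{1.9983})$ time, for $n\le k\le n^{O(1)}$;*

*(b) minimum-cost maximum flows between all pairs of nodes of a directed network can be found, in compact form, in $O(n^{3.9983})$ time.*

*Proof:* Part (a) is a special case of Theorem 1.1. For (b), add one new node. The problem for the pair $(s,t)$ has zero demands and inserts a path from $t$ to $s$ through the new node. This path has large capacity and cost below $-n\max|c_e|$. ∎

The last result shows that any proof of Theorem 1.1 must also yield a fast algorithm for Exact Triangle. In that problem we are given a complete tripartite graph with $n$ nodes per part and polynomially bounded integer weights. We must decide whether some triangle has weight zero.

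**Theorem 6.4** *Suppose that $n$ problems as in Theorem 1.1 can be solved in $O(n^{3-\delta})$ time, where $0<\delta\le1$. Then so can Exact Triangle.*

*Proof:* Write the weights as $\alpha_i(v)$, $c(v,w)$ and $\alpha'_i(w)$. The common network has the arcs $vw$, of cost $c(v,w)$ and capacity $1$, and one further node $o$. All demands are zero.

For $j\in\{-1,0,1\}$, problem $(i,j)$ inserts the arcs $ov$ of cost $\alpha_i(v)+j$ and the arcs $wo$ of cost $\alpha'_i(w)$. These arcs have capacity $n$. The optimal cost is
$$C_{i,j}=\sum_{v,w}\min\big(0,\ \alpha_i(v)+c(v,w)+\alpha'_i(w)+j\big).$$
The number of zero triangles through $i$ is $2C_{i,0}-C_{i,-1}-C_{i,1}$. We have used $3n$ problems on $2n+1$ nodes, each altering $2n$ arcs. ∎
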